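\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\DX}{D_{\mathcal{X}}}
\newcommand{\U}{\mathbb{U}^*}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
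\DeclareMathOperator{\poly}{poly}

\title{A Differentially Private Audit Can Replace Seller Commitment\\ Exactly When the Littlestone Dimension Is Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{source} argued, in a market with two signals, that a public record of past transactions can stand in for a seller's commitment to limit price discrimination. Such a record exposes every past buyer. We determine when the same protection can be had under differential privacy. In our model, a seller with a finite price list secretly and adaptively assigns prices to segments from a countable, complement-closed class $\HH$. Buyers arrive i.i.d.\ from a finitely supported population with arbitrary bounded values and evasion costs. An auditor who sees past types, signals and prices advises them on how to signal. The audit is \emph{sound} if, up to a vanishing error uniform over populations and sellers, buyers gain nothing on average by imitating one another instead of following the advice, and the seller earns no more than it could with full commitment. We prove that sound audits exist if and only if $\HH$ has finite VC dimension. Sound audits that are $(\eps,\delta)$-differentially private, for constant $\eps$ and inverse-polynomial $\delta=o(1/T)$ over $T$ rounds, exist if and only if $\HH$ has finite Littlestone dimension. The two kinds of privacy are therefore incompatible already for a seller who thresholds one unbounded score. All results are information-theoretic.
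\end{abstract}

\section{Introduction}

The word privacy covers two different demands. One is that published information should reveal little about any individual, which differential privacy makes precise \citep{dwork}. The other is that a firm should not be able to use a person's data against that person, for example by raising a price.

\citet{source} proposed that markets can meet the second demand on their own. Buyers who expect price discrimination disguise themselves at a cost, so a seller who can commit prefers to ignore their signals part of the time. If the seller cannot commit, a reputation built from past transactions is meant to have the same effect. Their model has two values and two signals, and it publishes the value, signal and price of every past buyer.

Protection from exploitation is thus obtained by giving up protection from disclosure. With two signals this looks like a modeling convenience, since a few noisy counts summarize the record. With rich data the difficulty is real. Buyers must learn from the record what a successful disguise looks like, and the natural way to learn this is to look at the people who were offered low prices.

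This paper asks when reputation can replace commitment in a market with rich data, and when it can do so under differential privacy. Both questions have exact answers. They depend only on the class of segments that the seller is able to target.

\subparagraph{Motivating example.}
A retailer computes a score from each visitor's browsing profile and offers a discount on one side of a cutoff. It may move the cutoff, or switch sides, at any time. A consumer association collects receipts and publishes a tool that tells shoppers how to alter their profiles. If the tool may expose the receipts, we show that it can hold the retailer to its commitment revenue. If the tool must be differentially private, then for any horizon there is a market in which the retailer exceeds that revenue by a constant per visitor, unless the tool gives advice that shoppers would do better to ignore.

\subsection{Preview of contributions}

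Section~\ref{sec:game} extends the game of \citet{source} to arbitrary signals, values and privately known evasion costs. Section~\ref{sec:repeated} removes commitment and defines a \emph{sound} auditor. Buyers have almost no reason to replace its advice by truth-telling or by imitating others, and no seller earns much more than the best committed mechanism. For a complement-closed class $\HH$ of segments, a finite price list and i.i.d.\ buyers, we prove the following.

\begin{enumerate}
\item Sound auditors exist if and only if the VC dimension $d$ of $\HH$ is finite (Theorem~\ref{thm:vc}). For a fixed small error and a fixed price list, $O(d^2)$ rounds suffice and $\Omega(d)$ are necessary. The upper bound does not depend on the number of signals, the number of types or the form of the costs.
\item Sound and differentially private auditors exist if and only if the Littlestone dimension of $\HH$ is finite (Theorem~\ref{thm:private}, our main result). Here $\eps$ is any constant, and $\delta$ is $o(1/T)$ with $\log(1/\delta)=T^{o(1)}$. The same condition characterizes private PAC learning \citep{almm,bun}. So buyers can be privately protected from exactly those classes that a seller could privately learn.
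\item Both impossibility results hold with two values and a single evasion cost. The second holds even if each pricing rule is disclosed after it is used.
\item Under a sound auditor, if evasion costs are bounded away from zero, the seller can nearly attain the revenue of any pricing policy that deters evasion (Proposition~\ref{prop:attain}). With two values, one evasion cost and a segment that separates the values, its best long-run utility is the commitment utility of \citet{source}.
\end{enumerate}

\subsection{Related work}

The \emph{economics of privacy} is surveyed by \citet{acquisti}. \citet{cummings} show that imposing differential privacy on consumer data can have unexpected effects in equilibrium. We impose it on the institution that disciplines the seller. We take the game and its commitment strategy from \citet{source}, but use none of their results on repeated play. Their buyers react to a scalar estimate with vanishing bias, whereas ours follow advice that must meet a regret condition.

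In the study of \emph{reputation and learning in repeated games}, \citet{fl} show that a patient player can secure commitment-type payoffs under imperfect monitoring. A leader cannot beat the commitment payoff against followers with suitable swap-regret or calibration guarantees \citep{deng,haghtalab,arun}. Those results concern finite or finite-dimensional games, with rates that depend on the size of the game. Here the numbers of types and signals can far exceed the horizon, and the seller's rule is seen at one point per round.

In \emph{strategic classification}, \citet{ghalme} study agents who estimate a fixed hidden classifier from their peers' outcomes, and \citet{shao} study the learner's cost of withholding its current classifier. Composing a class of small VC dimension with best responses can make its complexity unbounded \citep{sundaram}. Our upper bounds hold for all costs despite this.

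We rely on \emph{private synthetic data} for Littlestone classes \citep{bousquet,ghazi} and on proper online learning \citep{hanneke}. A synthetic copy of the signals does not by itself solve our problem, because it need not contain any signal that a given buyer can afford. Coordinating agents through private dual prices is an idea of \citet{hsu}, for finitely many constraints. Our private lower bound builds on the interior point problem of \citet{bnsv} and the Ramsey method of \citet{almm}. It must also handle prices, which leak information that the privacy constraint does not cover. Our multi-scale forecasts are those of \citet{peng} and \citet{fishelson}, which descend from \citet{dagan} and \citet{pr}.

\section{A Price-Discrimination Game with Rich Signals}\label{sec:game}

Fix a nonempty countable set $\X$ of signals, a countable class $\HH$ of subsets of $\X$ called \emph{segments}, and a list $\mathcal P\subset[0,1]$ of $J$ prices. We identify sets with their indicators and write $Q(g)$ for the mean of $g$ under $Q$.

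\begin{assumption}
Throughout, $\HH$ contains $\emptyset$ and is closed under complements, and $\mathcal P$ contains $1/2$ and $1$.
\end{assumption}

A \emph{pricing rule} is a map $f:\X\to\mathcal P$ with $f^{-1}(p)\in\HH$ for every $p$. In particular, the seller may pick any segment and charge any listed price on each side of it.

The VC dimension $d$ of $\HH$ is the largest size of a set on which $\HH$ induces all subsets. The Littlestone dimension $\Ldim(\HH)\ge d$ is the largest depth of a complete binary tree with signals at its internal nodes such that every root-to-leaf sequence of answers ``in'' and ``out'' agrees with some segment. Thresholds on the integers, together with their complements, have $d=2$ and $\Ldim=\infty$.

\begin{definition}[PD game over $\HH$]
A \emph{population} $D$ is a finitely supported distribution over buyer types. The game runs as follows.
\begin{enumerate}
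\item \textbf{Nature's move.} A type $\omega=(\theta,x,Y,c)$ is drawn from $D$. It consists of a value $\theta\in[0,1]$, a \emph{natural signal} $x\in\X$, a finite set $Y\ni x$ of available signals, and costs $c:Y\to[0,1]$ with $c(x)=0$.
\item \textbf{Signaling stage.} The buyer sends $y\in Y$ and pays $c(y)$. If $y\ne x$, the buyer \emph{evades}, which costs the seller $c_S\ge0$.
\item \textbf{Pricing and purchase.} The seller's rule $f$ quotes $f(y)$. The buyer purchases if $f(y)\le\theta$.
\end{enumerate}
We write $\DX$ for the distribution of the natural signal.
\end{definition}

\subparagraph{Mixed strategies.}
A \emph{mixed rule} $\pi$ is a finitely supported distribution over pricing rules. Let $\pi_p(y)$ be the probability that it quotes $p$ at $y$, so that $\pi_p\in\conv\HH$. The buyer's utility is
\[
u_\pi(\omega,y)=\sum_p\pi_p(y)(\theta-p)_+-c(y)\in[-1,1].
\]
A \emph{plan} $\sigma$ assigns to every type $\omega$ a distribution $\sigma(\omega)$ over its available signals. The \emph{truthful} plan always sends $x$. We write $u_\pi(\omega,\sigma)$ for the utility of following $\sigma$, $\E_\sigma$ for expectation over $\omega\sim D$ and $y\sim\sigma(\omega)$, $Q_\sigma$ for the resulting law of $y$, and $\Rev(\sigma,\pi)$ for expected revenue.

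\subsection{Price discrimination with seller commitment}

A seller with full commitment announces a \emph{mechanism}. This attaches to each signal a finite menu of options $(q,t)$, where $q$ is a probability of receiving the good and $t\ge0$ is a payment. The buyer chooses a signal and an option, or leaves with utility zero, breaking ties in the seller's favor. Let $\U(D)$ be the supremum of expected revenue over mechanisms. This benchmark is not restricted by $\HH$ or $\mathcal P$.

A \emph{two-value market} is a population with values $\tl<\tu$ in $\mathcal P$, where $\tu$ has probability $\mu$, all types have the same available signals, and every evasion costs $c_B\in(0,\Delta\theta)$, with $\Delta\theta=\tu-\tl$. It is \emph{separable} if some segment contains the natural signals of all low buyers and of no high buyer. The commitment strategy of \citet{source} charges each side of that segment its value with probability $\alpha^*=c_B/\Delta\theta$, and otherwise posts the best uniform price. No buyer gains by evading it, and its revenue per buyer is
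\[
\U_1=\alpha^*\bigl(\mu\tu+(1-\mu)\tl\bigr)+(1-\alpha^*)\max\{\tl,\mu\tu\}.
\]
Our benchmark extends theirs.

\begin{proposition}\label{prop:two}
In every two-value market $\U(D)\le\U_1$, with equality if the market is separable.
\end{proposition}

The proof is in Appendix~\ref{app:basic}.

\section{Repeated Interactions}\label{sec:repeated}

\subsection{Setup}

The seller now has no commitment power, and an \emph{auditor} keeps the record on the buyers' behalf. The auditor knows $\HH$, $\mathcal P$ and the horizon $T$, but not $D$. In round $t$:
\begin{enumerate}
\item The auditor publishes a finitely supported lottery $\lambda_t$ over plans.
\item The seller, who knows $D$, $\lambda_t$ and the entire past, secretly chooses a rule $f_t$.
\item The auditor draws and announces a plan $\sigma_t\sim\lambda_t$.
\item A new buyer $\omega_t\sim D$ sends $y_t\sim\sigma_t(\omega_t)$ and is quoted $p_t=f_t(y_t)$.
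\item The auditor receives the \emph{record} $(\omega_t,y_t,p_t)$.
\end{enumerate}
Let $\Rev_T$ be the seller's expected revenue per round. All strategies are assumed measurable.

\subsection{Model of the buyers}

Buyers should follow the advice only if it serves them. No auditor can compete with every possible signal, since a discount attached to one unused signal in a huge space cannot be found. We ask it to compete with every way of imitating the population.

\begin{definition}[Imitation regret]
For $L\ge1$, an \emph{$L$-imitation} is a family of weights $\kappa(\omega,y)\ge0$, supported on signals available to $\omega$, such that $\sum_y\kappa(\omega,y)\le D(\omega)$ and $\sum_\omega\kappa(\omega,y)\le L\,\DX(y)$. Its gain is
\[
G(\kappa;\sigma,\pi)=\sum_{\omega,y}\kappa(\omega,y)\bigl(u_\pi(\omega,y)-u_\pi(\omega,\sigma)\bigr).
\]
With the maximum taken over $L$-imitations, the buyers' regret is
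\[
\Reg_L=\E\Bigl[\frac1T\sum_\sigma\max_\kappa\sum_{t=1}^T\lambda_t(\sigma)\,G(\kappa;\sigma,f_t)\Bigr].
\]
\end{definition}

Thus any group of buyers may ignore the advice and borrow other people's signals, using each at most $L$ times as often as it occurs naturally. The deviation may depend on the type and on the announced plan, and it is chosen in hindsight with knowledge of $D$. Truth-telling by any group is a $1$-imitation. If every available signal has natural frequency at least $1/L$, then every deviation is an $L$-imitation.

\subsection{Model of the seller}

We place no restriction on how the seller chooses among pricing rules.

\begin{definition}[Sound auditor]
For $\eta\in(0,1)$, an auditor is \emph{$\eta$-sound} if, for every population and every seller,
\[
\Reg_{1/\eta}\le\eta\qquad\text{and}\qquad\Rev_T\le\U(D)+\eta .
\]
\end{definition}

A sound auditor removes the gain from secrecy. It also rewards a seller who shows restraint.

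\begin{proposition}[Reputation delivers commitment payoffs]\label{prop:attain}
Let the auditor be $\eta$-sound, and suppose every evasion costs at least $c_0>0$. If no buyer gains by evading the mixed rule $\pi$, then repeating a fixed mixed rule gives the seller expected average utility at least
\[
\Rev(\mathrm{truthful},\pi)-\Bigl(1+\frac{1+c_S}{c_0}\Bigr)\sqrt\eta .
\]
In particular, in a separable two-value market the seller's best average utility is $\U_1\pm O(\sqrt\eta)$.
\end{proposition}

Soundness also limits discrimination directly. Call a two-value market \emph{balanced} if $\tl=\mu=1/2$ and $\tu=1$, so that $\alpha^*=2c_B$. Consider a seller who uses only the prices $1/2$ and $1$. Given $\lambda_t$ and $f_t$, let $\underline q_t$ be the probability that a low buyer's natural signal receives the low price. Let $\overline q_t$ be the probability that a high buyer who follows the advice receives it. The \emph{realized level of discrimination} is
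\[
\bar\alpha=\E\Bigl[\frac1T\sum_t(\underline q_t-\overline q_t)\Bigr].
\]

\begin{proposition}\label{prop:level}
In a balanced market, an $\eta$-sound auditor holds every such seller to $\bar\alpha\le\alpha^*+4\eta+2\eta/c_B$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:basic}.

\subsection{Privacy of the audit}

The auditor's public output is the \emph{transcript} $(\lambda_t,\sigma_t)_{t\le T}$. Records depend on earlier outputs, so we define privacy as follows. A \emph{feed} is a sequence of $T$ functions, of which the $t$-th maps the transcript through round $t$ to the record of round $t$.

\begin{definition}[Private auditor]
An auditor is \emph{$(\eps,\delta)$-private} if, for any two feeds that differ in one round, the laws $\PP,\PP'$ of the transcript satisfy $\PP(A)\le e^\eps\PP'(A)+\delta$ for every event $A$.
\end{definition}

\section{When Reputation Replaces Commitment}\label{sec:main}

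\begin{theorem}[Unrestricted audits]\label{thm:vc}
Let $d$ be the VC dimension of $\HH$.
\begin{enumerate}[(a)]
\item If $d<\infty$, an $\eta$-sound auditor exists for every $\eta\in(0,1)$ and every $T\ge d^2\exp(\poly(J/\eta))$.
\item No auditor is $\frac1{100}$-sound if $T\le d/203$. In particular, none is for any $T$ if $d=\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Private audits]\label{thm:private}
Fix $\eps>0$ and a sequence $\delta_T>0$ with $T\delta_T\to0$ and $\log(1/\delta_T)=T^{o(1)}$.
\begin{enumerate}[(a)]
\item If $\Ldim(\HH)<\infty$, then for every $\eta\in(0,1)$ and all large $T$ there is an $\eta$-sound, $(\eps,\delta_T)$-private auditor.
\item If $\Ldim(\HH)=\infty$, then for all large $T$ no $(\eps,\delta_T)$-private auditor is $\frac1{100}$-sound.
\end{enumerate}
\end{theorem}

\subsection{Constructing the auditors}

The obvious approach is to estimate the seller's rule and recommend best responses. This fails because the estimate is accurate only on typical signals, and best responses may lie where it is wrong. Recommending only signals seen before also fails, since a new buyer may be unable to afford any of them. We instead discourage atypical signals by fictitious tolls.

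\begin{definition}
A plan $\sigma$ is an \emph{$r$-response} to $\pi$ if there is a \emph{toll} $\tau:\X\to[0,\infty)$ with $\DX(\tau)\le r$ and
\[
\E_{\omega\sim D}\max_{y\in Y}\,[u_\pi(\omega,y)-\tau(y)]\le\E_\sigma[u_\pi(\omega,y)-\tau(y)]+r .
\]
\end{definition}

We compare mixed rules on natural signals only:
\[
\dist(\pi,\pi')=\frac12\sum_p\DX(|\pi_p-\pi'_p|),\qquad
\|\pi-\pi'\|^2=\sum_p\DX\bigl((\pi_p-\pi'_p)^2\bigr).
\]
By Cauchy--Schwarz, $\dist(\pi,\pi')\le\sqrt J\,\|\pi-\pi'\|$.

Say that a procedure \emph{can be made private} if, for all $\eps',\delta'\in(0,1)$, it has an $(\eps',\delta')$-differentially private version with the same guarantee that needs $\poly(\log(1/\delta'))$ records. The polynomial may depend on $\HH$, $J$, $\eps'$ and the accuracy parameters, but not on $D$ or the other inputs.

\begin{proof}[Proof sketch of Theorems~\ref{thm:vc}(a) and~\ref{thm:private}(a)]
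There are four steps. Appendix~\ref{app:upper} proves the lemmas and assembles them.
\begin{enumerate}
\item Tolls barely affect imitators, and a committed seller could have charged them as fees.

\begin{lemma}\label{lem:toll}
If $\sigma$ is an $r$-response to $\pi$, with $r>0$, then $G(\kappa;\sigma,\pi)\le(L+1)r$ for every $L$-imitation $\kappa$, and $\Rev(\sigma,\pi)\le\U(D)+3\sqrt r$.
\end{lemma}

\item One plan can respond at once to all rules near a forecast. This is the main step.

\begin{lemma}\label{lem:advice}
Let $d<\infty$ and $s\in(0,1)$. From a mixed rule $\hat\pi$ and $m=O(J^4d^2/s^{12})$ independent types from $D$, one can compute a plan that, with probability at least $1-s$, is a $17s$-response to every $\pi$ with $\dist(\pi,\hat\pi)\le s^3$. If $\Ldim(\HH)<\infty$, the procedure can be made private.
\end{lemma}

\item Occasional truthful rounds reveal the seller's average rule.

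\begin{lemma}\label{lem:record}
Let $d<\infty$ and $a,\xi\in(0,1)$. Suppose that in each of $B\ge d\poly(J/(a\xi))$ consecutive rounds, the auditor recommends truth-telling whenever an independent coin of bias $\xi$, tossed after the seller's choice, lands heads. Let $\bar\pi$ be the uniform mixture of the seller's rules in these rounds. From the coins and records one can compute a mixed rule $\tilde\pi$ with $\E\|\tilde\pi-\bar\pi\|\le a$. If $\Ldim(\HH)<\infty$, the procedure can be made private, for every fixed outcome of the coins.
\end{lemma}

\item At a random time scale, the recent past predicts the near future.

\begin{lemma}\label{lem:tree}
Place mixed rules at the leaves of an ordered complete $k$-ary tree of depth $k$. Let $\tilde\pi_I$ be their average below node $I$. Let $\hat\pi_I$ be the average of $\tilde\pi_{I'}$ over the earlier siblings $I'$ of $I$, or a constant price if there are none. Choose a depth uniformly from $\{1,\dots,k\}$ and then a node $I$ uniformly at that depth. Then $\E_I\|\tilde\pi_I-\hat\pi_I\|^2\le4/k$.
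\end{lemma}
\end{enumerate}
The auditor maintains a forecast at each time scale, learns a plan for each forecast, and recommends the plan of a random scale.
\end{proof}

\subsection{Sellers who defeat the audit}

\begin{proposition}\label{prop:vclower}
If $T\le d/203$, then for every auditor and every $c_B\in(0,1/2)$ there are a balanced market with evasion cost $c_B$ and a seller with $\bar\alpha\ge0.8$.
\end{proposition}

\begin{proposition}\label{prop:dplower}
If $\Ldim(\HH)=\infty$, then for every $T$, every $(\eps,\delta)$-private auditor and every $c_B\in(0,1/2)$ there are a balanced market with evasion cost $c_B$ and a seller with
\[
\bar\alpha\ge\frac12-4Te^\eps\delta-\frac3T .
\]
\end{proposition}

\begin{proof}[Proof sketch]
The class contains all thresholds on a long chain of signals. The low buyers occupy a hidden interval of the chain. In each round the seller cuts at the median of the high buyers' advised signals and discounts the side that contains the interval. At most half of the high buyers then get the discount, while every truthful low buyer gets it unless the median falls inside the interval. A Ramsey argument shows that a private auditor cannot locate the interval, even after seeing $T$ prices. See Appendix~\ref{app:lower} for both proofs.
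\end{proof}

For $c_B=1/8$ and $\eta=1/100$, Proposition~\ref{prop:level} gives $\bar\alpha\le0.45$. So Propositions~\ref{prop:vclower} and~\ref{prop:dplower} prove Theorems~\ref{thm:vc}(b) and~\ref{thm:private}(b). The failure is greatest when evasion is cheap. As $c_B\to0$, the commitment level $\alpha^*$ tends to zero, while the lower bounds on $\bar\alpha$ do not change.

\begin{remark}[Disclosure does not help]\label{rem:disclose}
Proposition~\ref{prop:dplower} remains true if $f_t$ is handed to the auditor after round $t$ as a public input, so that privacy is required only with the seller's map from transcripts to rules held fixed.
\end{remark}

\section{Conclusion}

In this model, reputation replaces commitment across all populations exactly when the seller's segments are learnable. It does so under differential privacy exactly when they are privately learnable. A restriction on which segments may be priced can therefore reconcile the two kinds of privacy, while disclosure of past pricing rules cannot.

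The results have limits. Our auditors see the full types of past buyers, are not claimed to be computationally efficient, and need a horizon exponential in $\poly(J/\eta)$. The private lower bound uses a chain of signals far longer than the horizon. We leave open whether $d^2$ can be replaced by $d$, and whether polynomial dependence on $1/\eta$ is possible.

\appendix

\section{Proofs from Sections~\ref{sec:game} and~\ref{sec:repeated}}\label{app:basic}

\subsection{Proof of Proposition~\ref{prop:two}}

Fix a mechanism. If a low buyer chooses $(q,t)$, then $t\le q\tl$, so any high buyer obtains at least $q\Delta\theta-c_B$ by copying that choice. Let $\bar q$ be the low buyers' average allocation. Every high buyer then has utility at least $(\bar q\Delta\theta-c_B)_+$, and revenue is at most
\[
(1-\mu)\bar q\,\tl+\mu\bigl(\tu-(\bar q\Delta\theta-c_B)_+\bigr).
\]
This is nondecreasing in $\bar q$ on $[0,\alpha^*]$ and affine on $[\alpha^*,1]$. Its values at $\alpha^*$ and $1$ are $\mu\tu+\alpha^*(1-\mu)\tl$ and $\tl+\mu c_B$, and the larger of these is $\U_1$. In a separable market the commitment strategy attains it. \qed

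\subsection{Proof of Proposition~\ref{prop:attain}}

In each round, let the seller post a constant price with probability $\sqrt\eta$ and otherwise draw from $\pi$. Every evasion then loses at least $c_0\sqrt\eta$ in expectation. Universal truth-telling is a $1$-imitation, so the expected frequency $e$ of evasion satisfies $c_0\sqrt\eta\,e\le\eta$. The constant price costs the seller at most $\sqrt\eta$ per round, and each evasion costs at most $1+c_S$. This gives the bound. For the last claim, apply it to the commitment strategy, and use soundness and Proposition~\ref{prop:two} for the upper bound. \qed

\subsection{Proof of Proposition~\ref{prop:level}}

Let $e$ be the expected fraction of rounds in which the buyer is low and evades. A low buyer gets no surplus at either price, so returning all low buyers to their natural signals gains $c_Be$. Hence $e\le\eta/c_B$. In round $t$, high buyers contribute $\frac12(1-\overline q_t/2)$ to expected revenue. Low buyers would contribute $\underline q_t/4$ if truthful, and each of their evasions loses at most $1/2$. Therefore
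\[
\frac12+\frac{\bar\alpha}4-\frac{\eta}{2c_B}\le\Rev_T\le\U_1+\eta=\frac12+\frac{\alpha^*}4+\eta ,
\]
which rearranges to the claim. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

We use three known results.

\begin{fact}[VC theory; {\citealp[Section 8.3]{vershynin}}]\label{fact:vc}
For a class of VC dimension $d$ and any distribution, the Rademacher complexity and the expected uniform deviation of $n$ samples are $O(\sqrt{d/n})$. For $\gamma\in(0,1)$, the class has an $L_1$ cover of radius $\gamma$ by $(2/\gamma)^{O(d)}$ of its members. Boolean combinations of a fixed number of members have VC dimension $O(d)$. The dual class has VC dimension less than $2^{d+1}$ \citep{assouad}.
\end{fact}

\begin{fact}[Private summaries; {\citealp[Corollary 1.2]{ghazi}}]\label{fact:summary}
Let $\mathcal A$ be a countable class of finite Littlestone dimension, and let $\gamma,\eps',\delta'\in(0,1)$. For databases of size at least $\poly(\log(1/\delta'))$, there is an $(\eps',\delta')$-differentially private algorithm that maps a database with empirical distribution $P$ to a finitely supported \emph{summary} $\tilde P$ with $\E\sup_{A\in\mathcal A}|\tilde P(A)-P(A)|\le\gamma$. The polynomial depends on $\mathcal A$, $\gamma$ and $\eps'$.
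\end{fact}

The cited result gives, for one database size, estimates of all $P(A)$ that are accurate with high probability. The form above follows in the usual way. Subsample a larger database, take medians over several runs to reduce the failure probability, and output any finitely supported distribution that nearly matches the estimates ($P$ is one when they are accurate). Boolean combinations of a bounded number of sets from a class of finite Littlestone dimension again form such a class \citep{closure}.

\begin{fact}[Proper online learning; {\citealp[Main Result III]{hanneke}}]\label{fact:online}
If a nonempty class $\N$ has Littlestone dimension at most $\ell$, there is an algorithm that chooses $g_i\in\conv\N$ from $y_1,\dots,y_{i-1}$ so that, for every sequence $y_1,\dots,y_n$,
\[
\sup_{g\in\N}\sum_{i=1}^n g(y_i)-\sum_{i=1}^n g_i(y_i)=O\bigl(\sqrt{\ell n\log n}\bigr).
\]
\end{fact}

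This is their agnostic regret bound with every label equal to $1$.

\subsection{Proof of Lemma~\ref{lem:toll}}

Let $\tau$ be the toll and put $b(\omega)=\max_{y\in Y}[u_\pi(\omega,y)-\tau(y)]$. The shortfall
\[
\phi(\omega)=b(\omega)-\E_{y\sim\sigma(\omega)}[u_\pi(\omega,y)-\tau(y)]
\]
is nonnegative and has mean at most $r$. Since $\tau\ge0$, we have $u_\pi(\omega,y)-u_\pi(\omega,\sigma)\le\phi(\omega)+\tau(y)$. Summing against $\kappa$ gives $G\le r+Lr$.

For revenue we use a rebate argument usually credited to Nisan \citep[see][]{balcan}. Put $\gamma=\sqrt{2r}$. We may assume $\gamma<1$, since otherwise the bound is trivial. For every signal $y$ and every value $v$ that occurs in $D$, define
\[
q(y,v)=\sum_{p\le v}\pi_p(y),\qquad t(y,v)=\tau(y)+\sum_{p\le v}p\,\pi_p(y).
\]
A type $\omega$ gets utility at most $u_\pi(\omega,y)-\tau(y)$ from sending $y$ and taking $(q(y,v),t(y,v))$, with equality for $v=\theta$.

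Consider the mechanism that offers the options $(q(y,v),(1-\gamma)t(y,v))$ at $y$. Let $t^*(\omega)$ be the undiscounted payment of the option that $\omega$ chooses, or zero if $\omega$ leaves. The utility of this choice is at most $b(\omega)_++\gamma t^*(\omega)$. The buyer could instead have drawn $y\sim\sigma(\omega)$ and taken $v=\theta$. Hence
\[
\E[b_+]+\gamma\,\E[t^*]\ge\E_\sigma[u_\pi-\tau]+\gamma\Rev(\sigma,\pi).
\]
Truth-telling shows that $b(\omega)\ge-\tau(x)$, so $\E[b_+]\le\E[b]+r\le\E_\sigma[u_\pi-\tau]+2r$. Thus $\E[t^*]\ge\Rev(\sigma,\pi)-2r/\gamma$, and
\[
\U(D)\ge(1-\gamma)\E[t^*]\ge\Rev(\sigma,\pi)-\gamma-2r/\gamma\ge\Rev(\sigma,\pi)-3\sqrt r .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:advice}}

Write $\hat u=u_{\hat\pi}$ and $g_\pi=\frac12\sum_p|\pi_p-\hat\pi_p|$. Since $g_\pi(y)$ is a total variation distance, $|u_\pi(\omega,y)-\hat u(\omega,y)|\le g_\pi(y)$. Call $\pi$ \emph{near} if $\DX(g_\pi)\le s^3$. Every sample used below is fresh.

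\subparagraph{Step 1: test functions.}
We choose a class $\G$ of functions $\X\to[0,1]$, containing $0$, such that
\begin{equation}\label{eq:test}
\text{for every near $\pi$ there is $g\in\G$ with }\DX(g)\le s^2\text{ and }g_\pi\le g+3s .
\end{equation}
Let $R(n)$ be the supremum, over distributions $Q$, of $\E\sup_{g\in\G}|Q_n(g)-Q(g)|$, where $Q_n$ is the empirical distribution of $n$ samples.

In the unrestricted version, take $\G=\{g_\pi:\pi\text{ a mixed rule}\}$, for which \eqref{eq:test} is immediate. Rademacher complexity does not increase under convex hulls or pointwise $1$-Lipschitz maps. So Fact~\ref{fact:vc} gives $R(n)=O(J\sqrt{d/n})$.

In the private version we need binary tests. Uniform convergence for the dual class gives a number $k_0=k_0(d,J,s)$ such that every member of $\conv\HH$ is within $s/J$, at every signal, of an average of $k_0$ segments. Hence $g_\pi$ is uniformly within $s$ of a function $g^\circ$ determined by membership in $2Jk_0$ segments. Let $\G$ consist of all Boolean combinations of $2Jk_0$ segments. The set $g=\{g^\circ>2s\}$ belongs to $\G$. On it $g_\pi>s$, and off it $g_\pi\le3s$. So \eqref{eq:test} follows from Markov's inequality. This class does not depend on $\hat\pi$ and has finite Littlestone dimension, and so $R(n)\to0$.

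\subparagraph{Step 2: a penalized objective.}
From a sample of natural signals, form $P$ with $\E\sup_{\G}|P(g)-\DX(g)|\le s^3/2$. Use the empirical distribution in the unrestricted version and a summary in the private one. With probability at least $1-s/2$ the supremum is at most $s^2$. Condition on such a $P$ from now on, and let
\[
\N=\{g\in\G:P(g)\le2s^2\}.
\]
Then $\N$ contains every test supplied by \eqref{eq:test}, and $\DX(g)\le3s^2$ for all $g\in\N$. Define
\[
\Phi(\sigma)=\E_\sigma[\hat u]-\frac1s\sup_{g\in\N}Q_\sigma(g).
\]
Only finitely many types and signals matter, so $\Phi$ has a maximizer $\sigma^*$, with value $\Phi^*$. The truthful plan shows that $\Phi^*\ge-3s$.

\subparagraph{Step 3: it suffices to achieve $\Phi(\sigma)\ge\Phi^*-s$.}
Such a plan has $\sup_{\N}Q_\sigma(g)\le s(1+4s)\le5s$. Restrict $\N$ to the finitely many signals available to types in $D$. By the minimax theorem, there is $\tau$ in $1/s$ times the closed convex hull of this restriction such that
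\[
\E\max_{y\in Y}[\hat u-\tau]=\Phi^*\le\Phi(\sigma)+s\le\E_\sigma[\hat u-\tau]+s .
\]
Extend $\tau$ by zero, and note that $\DX(\tau)\le3s$.

Let $\pi$ be near, take $g$ from \eqref{eq:test}, and put $\tau'=\tau+g$. Then $\DX(\tau')\le4s$, and pointwise
\[
\hat u-\tau-2g-3s\le u_\pi-\tau'\le\hat u-\tau+3s .
\]
Consequently
\[
\E\max_{y\in Y}[u_\pi-\tau']\le\E_\sigma[\hat u-\tau]+4s\le\E_\sigma[u_\pi-\tau']+2Q_\sigma(g)+7s\le\E_\sigma[u_\pi-\tau']+17s .
\]
So $\sigma$ is a $17s$-response to every near $\pi$.

\subparagraph{Step 4: from one test at a time to all tests.}
Suppose we can generate a random plan $\rho$ such that
\begin{equation}\label{eq:mean}
\E\Bigl[\E_\rho[\hat u]-\frac1sQ_\rho(g)\Bigr]\ge\Phi^*-\frac{s^2}4\qquad\text{for each fixed }g\in\N .
\end{equation}
Choose $K$ with $R(K)\le s^3/4$, and let $\sigma$ be the uniform mixture of independent copies $\rho_1,\dots,\rho_K$. Put $\bar Q=\E Q_\rho$. If we draw one point $y_j\sim Q_{\rho_j}$ for each $j$, then $y_1,\dots,y_K$ are i.i.d.\ from $\bar Q$. By Jensen's inequality,
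\[
\E\sup_{g\in\N}\bigl(Q_\sigma(g)-\bar Q(g)\bigr)\le\E\sup_{g\in\N}\Bigl(\frac1K\sum_jg(y_j)-\bar Q(g)\Bigr)\le R(K).
\]
Together with \eqref{eq:mean}, this gives $\E\Phi(\sigma)\ge\Phi^*-s^2/2$. Since $\Phi(\sigma)\le\Phi^*$ always, Markov's inequality gives $\Phi(\sigma)\ge\Phi^*-s$ with probability at least $1-s/2$. It remains to construct $\rho$.

\subparagraph{Step 5: the unrestricted construction.}
We use a leave-one-out argument in the spirit of \citet{hlw}. Choose $n$ with $R(n)\le s^3/4$. To each list of types $\omega_1,\dots,\omega_n$, assign available signals $y_1,\dots,y_n$ that maximize
\[
\frac1n\sum_i\hat u(\omega_i,y_i)-\frac1s\sup_{g\in\N}\frac1n\sum_ig(y_i),
\]
breaking ties in a fixed way. Draw $n-1$ types. The plan $\rho$ inserts a buyer's own type into this list at a uniformly random position and sends the signal assigned to that position.

When the buyer's type is drawn from $D$, the completed list is i.i.d.\ and independent of the position. So the left side of \eqref{eq:mean} equals $\E\frac1n\sum_i[\hat u(\omega_i,y_i)-g(y_i)/s]$, which is at least the expected maximum of the displayed objective. Drawing each $y_i$ from $\sigma^*(\omega_i)$ shows that this is at least $\Phi^*-R(n)/s$, proving \eqref{eq:mean}. The sample in Step 2, $n$ and $K$ all have size $O(J^2d/s^6)$, so $m=O(J^4d^2/s^{12})$ types suffice.

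\subparagraph{Step 6: the private construction.}
The plan of Step 5 contains the sample, so we replace it. Run the algorithm of Fact~\ref{fact:online} for $\N$ for $n$ steps. Since $\N\subseteq\G$, we can choose $n$, depending only on $\G$ and $s$, so that the average regret is at most $s^3/8$.

At step $i$ the algorithm proposes $g_i\in\conv\N$. Let $\rho_i$ be the plan in which every type maximizes $\hat u(\omega,y)-g_i(y)/s$, with fixed tie-breaking. Then
\begin{equation}\label{eq:br}
\E_{\rho_i}[\hat u]-\tfrac1sQ_{\rho_i}(g_i)\ge\E_{\sigma^*}[\hat u]-\tfrac1sQ_{\sigma^*}(g_i)\ge\Phi^* .
\end{equation}
Apply $\rho_i$ to a fresh batch of types, and compute a summary $\tilde Q_i$ of the resulting signals with $\E\sup_{\G}|\tilde Q_i(g)-Q_{\rho_i}(g)|\le s^3/16$, conditionally on the past. Draw $y_i\sim\tilde Q_i$ and give it to the online algorithm.

Given the past, the mean of $g(y_i)$ is within $s^3/16$ of $Q_{\rho_i}(g)$ for every $g\in\conv\G$, including $g_i$. So, for each fixed $g\in\N$, the regret bound gives
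\[
\E\,\frac1n\sum_iQ_{\rho_i}(g)\le\E\,\frac1n\sum_iQ_{\rho_i}(g_i)+\frac{s^3}4 .
\]
By \eqref{eq:br}, the uniform mixture $\rho$ of the $\rho_i$ satisfies \eqref{eq:mean}.

Given the earlier outputs, each sampled type affects one entry of the input to one summary and is used nowhere else. The procedure is therefore $(\eps',\delta')$-differentially private. It computes $1+Kn$ summaries, a number independent of $\delta'$, so it needs $\poly(\log(1/\delta'))$ types. \qed

\subsection{Proof of Lemma~\ref{lem:record}}

Let $\xi_t\in\{0,1\}$ be the coins and $P$ the empirical distribution of the natural signals $x_t$. For $h\in\HH$ put
\[
N_p(h)=\frac1{\xi B}\sum_t\xi_t\,\mathbf 1\{x_t\in h,\ p_t=p\}.
\]
Let $Z$ be the larger of $\sup_{p,h}|N_p(h)-\DX(h\bar\pi_p)|$ and $\sup_{h,h'\in\HH}|P(hh')-\DX(hh')|$. Set $\beta=a^2/(10J)$. We first show that $\E Z\le3\beta/4$ for $B\ge d\poly(J/(a\xi))$.

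The $x_t$ are i.i.d., so Fact~\ref{fact:vc} bounds the expected second supremum by $O(\sqrt{d/B})$. For the first, take a cover $\HH_0$ of $\HH$ of radius $\xi\beta/4$ in $L_1(\DX)$. For fixed $h$ and $p$, the difference $N_p(h)-\DX(h\bar\pi_p)$ is a sum of martingale differences bounded by $1/(\xi B)$, because $f_t$ is chosen before $\xi_t$ and $x_t$. By Azuma's inequality, its expected maximum absolute value over $\HH_0\times\mathcal P$ is $O\bigl(\xi^{-1}\sqrt{\log(2J|\HH_0|)/B}\bigr)$. Replacing $h$ by its representative $h^\circ\in\HH_0$ changes the difference by at most
\[
\frac{P(h\triangle h^\circ)}\xi+\DX(h\triangle h^\circ)\le\frac\beta2+\frac1\xi\sup_{h,h'}\bigl|P(h\triangle h')-\DX(h\triangle h')\bigr| .
\]
The last term has mean $O(\xi^{-1}\sqrt{d/B})$. This proves the bound on $\E Z$.

For the private version, note that $\xi N_p(h)$ is the frequency of $h$ in the database whose $t$-th entry is $x_t$ if $\xi_t=1$ and $p_t=p$, and is otherwise a dummy signal lying in no segment. Replace these $J$ databases and $P$ by summaries for the class $\{h\cap h':h,h'\in\HH\}$. Give each accuracy $\xi\beta/(4(J+1))$ and a $1/(J+1)$ share of the privacy budget. Then $\E Z\le\beta$ in both versions.

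Choose a mixed rule $\tilde\pi$ that minimizes $\sup_{p,h}|P(h\tilde\pi_p)-N_p(h)|$ to within $\beta$. By convexity, $|P(h\pi_p)-\DX(h\pi_p)|\le Z$ for every mixed rule $\pi$. So $\bar\pi$ has objective at most $2Z$, and
\[
\bigl|\DX\bigl(h(\tilde\pi_p-\bar\pi_p)\bigr)\bigr|\le4Z+\beta\qquad\text{for all }h\in\HH,\ p\in\mathcal P .
\]
This extends to $h\in\conv\HH$. Taking $h=\tilde\pi_p$ and $h=\bar\pi_p$ and summing over $p$ gives $\|\tilde\pi-\bar\pi\|^2\le2J(4Z+\beta)$, whose mean is at most $a^2$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Vectors $z_1,\dots,z_k$ in an inner product space, with running means $\bar z_j$, satisfy
\[
\sum_{j=2}^k\frac{j-1}j\|z_j-\bar z_{j-1}\|^2=\sum_{j=1}^k\|z_j\|^2-k\|\bar z_k\|^2 ,
\]
by induction on $k$. Let $V_\ell\in[0,1]$ be the average of $\|\tilde\pi_I\|^2$ at depth $\ell$. Apply the identity to each family of siblings. A first child has squared error at most $2$, so the average of $\|\tilde\pi_I-\hat\pi_I\|^2$ at depth $\ell$ is at most $2/k+2(V_\ell-V_{\ell-1})$. Averaging over $\ell=1,\dots,k$ gives at most $4/k$. \qed

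\subsection{Proof of Theorems~\ref{thm:vc}(a) and~\ref{thm:private}(a)}

Set
\[
s=\frac{\eta^2}{2500},\qquad\xi=\frac\eta4,\qquad a=\frac{s^4}{2\sqrt J},\qquad k=\Bigl\lceil\frac{16J}{s^8}\Bigr\rceil .
\]
Let $m$ and $B$ be the sample sizes required by Lemmas~\ref{lem:advice} and~\ref{lem:record}, and suppose that
\begin{equation}\label{eq:T}
T\ge k^k\bigl(4(m+1)/\eta+B+1\bigr).
\end{equation}
In the unrestricted version, the right side is at most $d^2\exp(\poly(J/\eta))$.

\subparagraph{The auditor.}
Divide time into $k^k$ blocks of length $\lfloor T/k^k\rfloor$, which are the leaves of the tree in Lemma~\ref{lem:tree}. Recommend truth-telling in the leftover rounds and in the first $m$ rounds of each block. Call the other rounds \emph{active}. Let $\pi_I$ be the seller's average rule over the active rounds below node $I$.

After each block, apply Lemma~\ref{lem:record} to its active rounds and place the estimate at that leaf. The forecast $\hat\pi_I$ of Lemma~\ref{lem:tree} is then known when a non-root node $I$ begins. Apply Lemma~\ref{lem:advice} to $\hat\pi_I$ and the first $m$ types that arrive in $I$, obtaining a plan $\sigma_I$. In an active round, the lottery gives weight $\xi$ to truth-telling and weight $(1-\xi)/k$ to $\sigma_I$ for each of the $k$ non-root nodes $I$ that contain the round.

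\subparagraph{Soundness.}
Call $I$ \emph{good} if $\sigma_I$ is a $17s$-response to $\pi_I$. Choose $I$ at random as in Lemma~\ref{lem:tree}, independently of play. By Lemmas~\ref{lem:record} and~\ref{lem:tree} and convexity of the norm,
\[
\E\dist(\pi_I,\hat\pi_I)\le\sqrt J\,\bigl(a+2/\sqrt k\bigr)\le s^4 .
\]
So the distance exceeds $s^3$ with probability at most $s$. The training types are independent of $\hat\pi_I$. Moreover, Lemma~\ref{lem:advice} covers all near rules simultaneously, so it applies to $\pi_I$ even though the seller reacts to $\sigma_I$. Thus $I$ is good with probability at least $1-2s$.

Split the total weight $\frac1T\sum_{t,\sigma}\lambda_t(\sigma)=1$ into a truthful part and one part for each node. Maximizing over $\kappa$ separately on each part can only increase regret. By \eqref{eq:T}, the truthful part has weight at most $\eta/2$, and it contributes at most $\eta/2$ to regret and to revenue. A node $I$ at depth $\ell$ has weight $w_I\le k^{-1}k^{-\ell}$. By linearity it contributes $w_I\max_\kappa G(\kappa;\sigma_I,\pi_I)$ to regret and $w_I\Rev(\sigma_I,\pi_I)$ to revenue.

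For good nodes we use Lemma~\ref{lem:toll}. The other nodes have expected total weight at most $2s$, with gain at most $2$ and revenue at most $1$. Hence
\[
\Reg_{1/\eta}\le\frac\eta2+17s\Bigl(\frac1\eta+1\Bigr)+4s\le\eta,\qquad
\Rev_T\le\U(D)+\frac\eta2+3\sqrt{17s}+2s\le\U(D)+\eta .
\]
This proves Theorem~\ref{thm:vc}(a).

\subparagraph{Privacy.}
The auditor reads records only through at most $3k^k$ calls to Lemmas~\ref{lem:advice} and~\ref{lem:record}. Use their private versions with $\eps'=\min\{\eps,1\}/(3k^k)$ and $\delta'=\delta_T/(3k^k)$. Fix the coins that choose between truth-telling and the $k$ depths in each round. The outputs of earlier calls then determine the transcript so far. Given those outputs, two feeds that differ in one round supply the next call with inputs that differ in at most one record. By adaptive composition \citep{dwork}, the auditor is $(\eps,\delta_T)$-private. Finally, $k$ does not depend on $T$, while $m$ and $B$ are $\poly(\log(1/\delta_T))=T^{o(1)}$. So \eqref{eq:T} holds for all large $T$, proving Theorem~\ref{thm:private}(a). \qed

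\section{Proofs of the Lower Bounds}\label{app:lower}

To \emph{discount} a set of signals means to charge $1/2$ on it and $1$ on the other available signals.

\subsection{Proof of Proposition~\ref{prop:vclower}}

Let the available signals be a set $Y$ of size $202T+1$ shattered by $\HH$. High buyers have a fixed natural signal $x_0\in Y$. Choose $S\subset Y\setminus\{x_0\}$ uniformly at random with $|S|=20T$, and let the low buyers' natural signals be uniform on $S$. Call a signal other than $x_0$ \emph{unseen} if it has been neither the natural signal nor the sent signal of an earlier buyer. The seller discounts exactly the unseen members of $S$.

At most $2T$ signals are ever seen, so $\underline q_t\ge0.9$. The likelihood of the auditor's observations depends on $S$ only through its intersection with the seen signals. Given those observations, all unseen signals are therefore equally likely to lie in $S$, each with probability at most $20T/200T$. Hence $\E\,\overline q_t\le0.1$. So $\bar\alpha\ge0.8$ on average over $S$, and thus for some fixed $S$. \qed

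\subsection{Proof of Proposition~\ref{prop:dplower}}

A class of infinite Littlestone dimension induces all thresholds on arbitrarily long finite chains of points. This is due to Shelah and Hodges; see \citet[Theorem 3]{almm}. Take such a chain, identified with $\{1,\dots,n\}$, as the set of available signals. We choose $n$ below, depending only on $T$ and $\eps$. Since $\HH$ is closed under complements, the seller can discount any initial or final part of the chain. High buyers have natural signal $1$.

\subparagraph{The seller.}
Let $M_t$ be the smallest median of the signal that a high buyer sends under $\lambda_t$. All high buyers have the same type, so $M_t$ is a function of the transcript. For a chain point $w$, seller $S_w$ discounts $\{y>M_t\}$ if $M_t<w$ and discounts $\{y<M_t\}$ otherwise. Then $\overline q_t\le1/2$ in every round. If all low natural signals lie in $[w,w']$, then $\underline q_t=1$ whenever $M_t\notin[w,w']$. Let $A[w,w']$ be the event that some $M_t$ lies in $[w,w']$. It follows that
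\begin{equation}\label{eq:alpha}
\bar\alpha\ge\tfrac12-\PP\bigl(A[w,w']\bigr).
\end{equation}

\subparagraph{Two comparisons.}
For a tuple $z=(z_0<z_1<\dots<z_{T+1})$ of chain points, define an arrival process as follows. Assign $z_1,\dots,z_T$ to the rounds in uniformly random order. Independently in each round, with equal probability, the buyer is high or is low with the assigned natural signal. Let $\PP_{z,w}$ be the law of the transcript under these arrivals and seller $S_w$. Let $\PP_{z,\mathrm{coin}}$ be its law when the seller instead picks the side of $M_t$ by a fair coin in each round.

Along any path of play against $S_w$, the coins reproduce that seller's $T$ choices with probability $2^{-T}$. So for every event $A$,
\begin{equation}\label{eq:coin}
\PP_{z,w}(A)\le2^T\,\PP_{z,\mathrm{coin}}(A).
\end{equation}
Next suppose that $z$ and $z'$ differ in at most two coordinates. Fix the assignment of indices to rounds, the buyers' values, and the randomness with which they follow plans. The rule of $S_w$ is a function of the transcript, so the two arrival processes become feeds that differ in at most two rounds. Applying privacy twice and averaging gives
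\begin{equation}\label{eq:group}
\PP_{z,w}(A)\le e^{2\eps}\,\PP_{z',w}(A)+(1+e^\eps)\delta .
\end{equation}

\subparagraph{The Ramsey argument.}
Put $\beta=(1+e^\eps)\delta+T^{-2}$. Color the tuple $z$ with the least $j\in\{0,\dots,T\}$ such that $\PP_{z,z_0}(A[z_j,z_{j+1}])>\beta$, or with the color ``none'' if there is no such $j$. Fix an integer $N>e^{2\eps}2^TT^3$. By Ramsey's theorem, if $n$ is large enough there is a set $W$ of at least $\max\{T+2N,\,T^3+2\}$ chain points whose increasing $(T+2)$-tuples all have the same color.

Suppose that this color is an index $j$. Keep the first $j$ and the last $T-j$ points of $W$ fixed. Between them, choose $N$ pairs of points of $W$ that span disjoint intervals. This gives tuples $z^1,\dots,z^N$ that differ only in coordinates $j$ and $j+1$. Let $A_i=A[z^i_j,z^i_{j+1}]$. Applying \eqref{eq:group} and then \eqref{eq:coin},
\[
\beta<\PP_{z^i,z^i_0}(A_i)\le e^{2\eps}\,\PP_{z^1,z^i_0}(A_i)+(1+e^\eps)\delta\le e^{2\eps}2^T\,\PP_{z^1,\mathrm{coin}}(A_i)+(1+e^\eps)\delta .
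\]
In this order, the factor $2^T$ does not multiply $\delta$. Summing over $i$ gives
\[
\sum_{i=1}^N\PP_{z^1,\mathrm{coin}}(A_i)>\frac{N}{e^{2\eps}2^TT^2}>T .
\]
But $T$ medians can meet at most $T$ disjoint intervals, a contradiction. So the common color is ``none''.

\subparagraph{The market.}
Let $w=\min W$ and $w'=\max W$. Let the low buyers' natural signals be uniform on $W\setminus\{w,w'\}$, and let the seller be $S_w$. Draw in advance, for each round, the natural signal that its buyer will have if low. These $T$ signals are distinct with probability at least $1-1/T$. Conditional on their being distinct and forming a given set $\{z_1<\dots<z_T\}$, the transcript has law $\PP_{z,w}$ with $z=(w,z_1,\dots,z_T,w')$. This tuple has color ``none'', and its $T+1$ intervals cover $[w,w']$. Therefore
\[
\PP\bigl(A[w,w']\bigr)\le(T+1)\beta+\frac1T\le4Te^\eps\delta+\frac3T ,
\]
and \eqref{eq:alpha} proves the proposition.

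Finally, suppose that each rule is disclosed after use. Inequality \eqref{eq:coin} is unaffected. In \eqref{eq:group}, the disclosed rules are the same function of the transcript on both sides. The proof therefore also establishes Remark~\ref{rem:disclose}. \qed

\end{document}
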